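# Model-free Online Learning of the Optimal Filter: Non-Gaussian Noise and the Limits of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction for an unknown, non-explosive linear system whose process noise has an unknown, non-Gaussian law. The optimal predictor is then a nonlinear filter, and the Kalman filter itself can have linear regret against it. We construct one predictor that competes with the optimal filter, assuming light-tailed process noise and Gaussian measurement noise. Its regret over $N$ observations is polylogarithmic whenever the system is stable or the process noise has a density, however irregular. For arbitrary noise laws, we prove that the minimax regret is $N^{D/(D+2)}$ up to logarithmic factors. Here $D$ is the sum of the squared sizes of the Jordan blocks of the system matrix on the unit circle. The lower bound holds even when the system matrices are known. The results are statistical, and we do not obtain a polynomial running time.

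## 1 Introduction

Predicting the output of a partially observed linear system is a basic task in control, tracking and time-series analysis. For a known model with Gaussian noise, the Kalman filter [1] minimizes the mean square error among all predictors. For an unknown model, online learning measures the price of ignorance by the *regret* against a predictor that knows the model [2, 3].

This price is small in the Gaussian case. Regression on past outputs achieves polylogarithmic regret against the Kalman filter, even for marginally stable systems [4, 5, 6]. Qian and Zheng [7], whose work is our starting point, give the bound $O(\log^3N)$. Later work treats state estimation [8], nonstochastic disturbances [9] and dimension-free guarantees [10]. In all these results the benchmark is a *linear* predictor; see Table 1.

Real disturbances are often skewed, multimodal or impulsive. The optimal filter is then nonlinear, and in general infinite-dimensional [11, 12]. Bayesian methods for unknown noise laws exist [13], as do consistency theorems [14], but they give no regret bounds. Universal prediction of ergodic processes [15] gives no rate and requires stationarity. Rates are known for finite-state hidden Markov models [16], and for independent samples from Gaussian mixtures [17, 18]. This leaves a natural question:

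*Can the optimal filter still be learned with polylogarithmic regret when the noise law is unknown?*

**Table 1: Regrets in online prediction of non-explosive systems**

| Work | Regret | Process noise | Benchmark |
|---|---|---|---|
| Rashidinejad et al. [6] | $O(\log^{11}N)$ | Gaussian | Kalman filter |
| Tsiamis and Pappas [4] | $O(\log^{6}N)$ | Gaussian | Kalman filter |
| Qian and Zheng [7] | $O(\log^{3}N)$ | Gaussian | Kalman filter |
| Pai and Zheng [9] | $\operatorname{polylog}N$ | Nonstochastic | Luenberger predictors |
| Theorem 1 | $\operatorname{polylog}N$ | Any light-tailed density | Optimal filter |
| Theorems 2 and 3 | $\tilde\Theta(N^{D/(D+2)})$ | Any light-tailed law | Optimal filter |

The first two rates are as reported in [7], and $\tilde\Theta$ hides powers of $\log N$.

The main difficulty is long-term memory. In a marginally stable system, one disturbance affects all later outputs. Arbitrarily fine features of its law can therefore matter for prediction. We make two contributions.

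- **Polylogarithmic regret without Gaussianity.** We introduce Online Prediction with Restarts (`OPR`). It has polylogarithmic regret against the optimal filter for every non-explosive system and every light-tailed noise law that is not singular. For stable systems, singular laws are covered too. We assume neither smoothness of the law nor stability of the filter.

- **The minimax exponent of every system.** Over all light-tailed laws, `OPR` has regret $\tilde O(N^{D/(D+2)})$. We prove a matching lower bound for each system. Hence polylogarithmic regret is attainable uniformly over noise laws if and only if the system is stable.

To our knowledge, these are the first regret rates against the optimal filter for linear systems with a nonparametric noise law.

Section 2 states the problem, and Section 3 presents `OPR`. Section 4 gives the regret bounds, Section 5 gives examples, and Section 6 concludes. Full proofs are in the appendix.

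## 2 Preliminaries and Problem Formulation

### 2.1 Background on the Optimal Filter

Consider the system
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_0=0, \tag{1}
$$
with $x_k\in\mathbb R^n$ and observations $y_1,y_2,\ldots\in\mathbb R^m$. All noise vectors are independent, with $w_k\sim\mu$ and $v_k\sim\mathcal N(0,R)$.

**Assumption 1.** The spectral radius satisfies $\rho(A)\le1$, the pair $(A,C)$ is detectable, and $R\succ0$.

**Assumption 2.** For some $b>0$ and $\beta\ge1/2$, the law $\mu$ belongs to
$$
\mathcal P=\big\{\mu:\ \mathbb E_\mu\exp\big((\|w\|/b)^{1/\beta}\big)\le2\big\}.
$$

Sub-Gaussian noise has $\beta=1/2$, and sub-exponential noise has $\beta=1$. The measurement noise may also contain an independent i.i.d. light-tailed term of unknown law. One appends that term to the state, which only adds zero eigenvalues to $A$.

The optimal predictor is
$$
\hat y_k=\mathbb E[y_k\mid y_1,\ldots,y_{k-1}],
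$$
computed with knowledge of $(A,C,R,\mu)$. For Gaussian $\mu$, it is the Kalman filter.

### 2.2 Model-free Prediction and Regret

An online predictor forms $\tilde y_k$ from $y_{<k}=(y_1,\ldots,y_{k-1})$. Its regret is
$$
\mathcal R_N=\sum_{k=1}^N\|y_k-\tilde y_k\|^2-\sum_{k=1}^N\|y_k-\hat y_k\|^2 .
$$
By orthogonality,
$$
\mathbb E\mathcal R_N=\sum_{k=1}^N\mathbb E\|\tilde y_k-\hat y_k\|^2. \tag{2}
$$

This benchmark is stronger than the Kalman filter. Take
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}, \tag{3}
$$
and $w_k=(\xi_k,\ \xi_k^2-1/3)$ with $\xi_k$ uniform on $[-1,1]$. The outputs are centered and uncorrelated, so the Kalman filter predicts zero. But $\mathbb E[\hat y_{k+1}y_k^2]=\operatorname{Var}(\xi_0^2)>0$. By (2), the Kalman filter has linear regret.

### 2.3 Long-term Memory and Spread-out Noise

The information about one disturbance in the next $\tau$ outputs is limited by the observability Gramian
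$$
W_\tau=\sum_{j=0}^{\tau-1}(CA^j)^{\mathsf T}R^{-1}CA^j .
$$
About $\sqrt{\det(I+W_\tau)}$ disturbances of unit size can be told apart in this time. Let $\kappa_1,\kappa_2,\ldots$ be the sizes of the complex Jordan blocks of $A$ with eigenvalues of modulus one. The growth of the determinant is governed by
$$
D=\sum_i\kappa_i^2 .
$$
In particular, $D=0$ exactly when $A$ is stable.

Later disturbances may blur an earlier one. Let $\mathcal X\subseteq\mathbb R^n$ be the invariant subspace belonging to the eigenvalues of modulus one, and let $\Pi$ be its spectral projector. We borrow a term from the theory of random walks [23].

**Definition 1.** The law $\mu$ is *spread out* if $\mathcal X=\{0\}$, or if for some $j\ge1$ the law of $\Pi x_j$ is not singular with respect to Lebesgue measure on $\mathcal X$.

Every law with a nonzero absolutely continuous part is spread out. So is the law of $Gu$, when $u$ has such a part and $(A,G)$ is stabilizable.

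## 3 Online Prediction with Restarts

### 3.1 A Mixture of Filters that Forget

Let $\mathbb G_L=2^{-L}\mathbb Z\cap[-2^L,2^L]$. A *candidate* of type $(n',J,L)$ consists of:

- matrices $A',C'$ and $R'\succ0$, with state dimension $n'$;
- a noise law $\nu'=\sum_{j=1}^J\pi_j\,\mathcal N(a_j,S_jS_j^{\mathsf T})$, where $S_j=0$ is allowed;
- a restart period $\tau\in\{1,\ldots,N\}$.

All entries of $A',C',R',\pi_j,a_j,S_j$ lie in $\mathbb G_L$.

A candidate generates outputs in independent blocks of length $\tau$. Each block starts from a uniform point of $\mathbb G_L^{n'}$ and follows (1) with the candidate's parameters. After every step, the state is moved to a nearest point of $\mathbb G_L^{n'}$. Thus each block is a finite-state hidden Markov model.

For positive integers $n',J,L$, spread prior mass $2^{-n'-J-L}$ uniformly over the candidates of that type. Let $q$ be the resulting mixture density, and let $q_k=q(\cdot\mid y_{<k})$ be its predictive density.

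### 3.2 An Anchor for Growing Outputs

The outputs may grow polynomially, so one poor candidate can move the mean of $q_k$ a long way. We therefore clip around a crude linear prediction.

Fix $\delta\in(0,1)$, and put
$$
\lambda=\log(eN/\delta),\qquad r=\lambda^\beta .
$$
Set $y_j=0$ for $j\le0$. At time $k$, choose a scalar filter $\phi=(1,\phi_1,\ldots,\phi_{k-1})$ that minimizes
$$
r\|\phi\|_1+\max_{j<k}\|(\phi*y)_j\|. \tag{4}
$$
The *anchor* is $z_k=-\sum_{i\ge1}\phi_iy_{k-i}$.

**Algorithm 1: Online Prediction with Restarts (`OPR`)**

*Input:* $N,\delta,\beta$ and a clipping factor $\gamma\ge1$. For $k=1,\ldots,N$:

1. Compute the anchor $z_k$ and the predictive density $q_k$.
2. Let $\operatorname{clip}_k$ be the projection onto the ball with center $z_k$ and radius $B=\gamma r$.
3. Predict $\tilde y_k=\int\operatorname{clip}_k(y)\,q_k(y)\,dy$.
4. Observe $y_k$.

**Remark 1 (Forgetting).** The forgetting factor in [7] rescales the lags of a linear regression. A restart discards the estimate of the state, but keeps all evidence about the model. The posterior selects the restart period from the data.

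## 4 Regret of the `OPR` Algorithm

### 4.1 Upper Bounds and a Matching Lower Bound

Let $M$ bound $\|A\|,\|C\|,\|R\|,\|R^{-1}\|$ and $b$, and put $s=(\beta+1)(n+2)$. In Theorems 1 and 2, Assumptions 1 and 2 hold and $\gamma\ge\gamma_0$, where $\gamma_0$ depends only on $n,m,\beta,M$. The choice $\gamma=\lambda$ needs no knowledge of $\gamma_0$ and is valid for all large $N$.

**Theorem 1 (Polylogarithmic regret).** *If $\mu$ is spread out, then with probability at least $1-\delta$, `OPR` satisfies*
$$
\mathcal R_N\le c\,\gamma^2\lambda^{s+2n^3},
$$
*where $c$ depends on the system and the noise law, but not on $N,\delta,\gamma$. If $\mu$ is a finite Gaussian mixture and $\beta=1/2$, the bound improves to $c\,\gamma^2\lambda^2$.*

**Theorem 2 (Arbitrary noise laws).** *For every $\mu\in\mathcal P$, with probability at least $1-\delta$, `OPR` satisfies*
$$
\mathcal R_N\le c\,\gamma^2\lambda^{s}\min_{1\le\tau\le N}\Big\{\frac N\tau+\sqrt{\det(I+W_\tau)}\Big\},
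$$
*where $c$ depends only on $n,m,\beta,M$. For a fixed system, the minimum is $O(N^{D/(D+2)})$.*

With $\delta=N^{-2}$, the bounds of both theorems also hold for $\mathbb E\mathcal R_N$.

**Theorem 3 (Lower bound).** *Fix $(A,C,R)$ satisfying Assumption 1 with $D>0$, and fix $b,\beta$. There is a constant $c$ such that, for all large $N$, every online predictor satisfies*
$$
\sup_{\mu\in\mathcal P}\mathbb E\mathcal R_N\ge\frac{N^{D/(D+2)}}{\log^cN}.
$$
*This holds even if the predictor knows $(A,C,R)$, and even if $\mu$ is symmetric and supported in the unit ball.*

Theorems 2 and 3 give, for every system with $D>0$,
$$
\boxed{\ \inf_{\text{predictors}}\ \sup_{\mu\in\mathcal P}\ \mathbb E\mathcal R_N=\tilde\Theta\big(N^{D/(D+2)}\big).\ }
$$
For $D=0$, the minimax regret is at most polylogarithmic.

The next statement shows that the power of the logarithm must grow with the dimension. It also shows that the condition $R\succ0$ cannot simply be dropped.

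**Proposition 1.**

*(a) For $A=I_n/2$, $C=R=I_n$ and $\beta=1$, the minimax expected regret is $\Omega(\log^{n/2}N)$.*

*(b) For system (3) with $R=0$, the minimax expected regret over laws on $[0,1]^2$ is at least $(N-2)/4$.*

### 4.2 Proof Sketches

**Step 1: From regret to likelihood.** The anchor stays within $O(r)$ of the next output. After clipping, the regret is controlled by $B^2\log(p/q)$, where $p$ is the true density. This uses standard mixture and Hellinger arguments [20, 21]. As in [16], no filter stability is needed.

**Step 2: Compressing the noise law.** We divide the noise space into cells that $\tau$ outputs cannot resolve. In each cell, a few atoms match the moments of $\mu$, as in the theory of Gaussian mixtures [17, 19]. Lindeberg's replacement method transfers this approximation to a whole block. Each restart costs $O(\lambda)$ in log-likelihood, a principle close to that of [22]. Balancing the two costs gives Theorem 2.

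**Step 3: Smoothing by later disturbances.** For spread-out noise, a splitting argument extracts a small Gaussian term from the next $\operatorname{polylog}N$ disturbances. That term hides the long-term effect of a small change in the present disturbance. Polylogarithmically many cells then suffice, with no restart. This gives Theorem 1.

**Step 4: Rare jumps.** For Theorem 3, jumps occur about once every $\tau$ steps and take about $N/\tau$ unknown values. The outputs reveal these values when $\tau^{D/2}$ exceeds $N/\tau$. A discrete-time form of the relation between information and causal estimation error [24, 25] converts this information into regret.

**Remark 2 (Computation).** Each upper bound uses a single candidate, so the mixture may be truncated to any set containing it. In Theorem 1, that candidate has $L=O(\lambda)$ and $J=\lambda^{O(1)}$. Quasi-polynomially many hidden Markov models, each with polynomially many states, therefore suffice. This is far more expensive than the recursive least squares of [4, 7].

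## 5 Examples

The table lists the minimax rates, up to logarithmic factors, for detectable systems. In every row, each light-tailed noise law with a density gives polylogarithmic regret.

| System | Blocks on the unit circle | $D$ | Minimax regret |
|---|---|---|---|
| Stable | none | 0 | at most $\operatorname{polylog}N$ |
| Random walk | one of size 1 | 1 | $N^{1/3}$ |
| Undamped oscillator | two of size 1 | 2 | $N^{1/2}$ |
| Double integrator | one of size 2 | 4 | $N^{2/3}$ |
| 3-D tracking model of [7] | three of size 2 | 12 | $N^{6/7}$ |

The Gramian bound of Theorem 2 is uniform near the unit circle. For $A=1-1/T$ and $C=R=1$, we have $W_\tau\le\min\{\tau,T\}$. The regret is then $\tilde O(\min\{\sqrt T,N^{1/3}\})$ for all $T\ge1$.

## 6 Conclusion

Polylogarithmic regret against the optimal filter does not require Gaussian process noise. It holds for every light-tailed, spread-out law. Over arbitrary light-tailed laws, marginal stability has a polynomial cost, whose exponent is determined by the Jordan structure of the system.

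Three questions remain open. We have not found a polynomial-time predictor with these rates. The logarithmic factors in our bounds do not match. Finally, the hard law in Theorem 3 depends on $N$, so the best rate for a fixed law that is not spread out is undetermined.

## References

[1] R. E. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Eng.*, 1960.

[2] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.

[3] M. Kozdoba, J. Marecek, T. Tchrakian, S. Mannor. On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters. *AAAI*, 2019.

[4] A. Tsiamis, G. J. Pappas. Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control*, 2023.

[5] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.

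[6] P. Rashidinejad, J. Jiao, S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.

[7] J. Qian, Y. Zheng. Model-free online learning for the Kalman filter: Forgetting factor and logarithmic regret. arXiv:2505.08982, 2025.

[8] L. Ye, A. Zhang, M. Chi, B. Du, J. Hu. Online learning of Kalman filtering: From output to state estimation. arXiv:2603.27159, 2026.

[9] C.-F. Pai, Y. Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[10] A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[11] H. W. Sorenson, D. L. Alspach. Recursive Bayesian estimation using Gaussian sums. *Automatica*, 1971.

[12] G. Kitagawa. Non-Gaussian state-space modeling of nonstationary time series. *JASA*, 1987.

[13] F. Caron, M. Davy, A. Doucet, E. Duflos, P. Vanheeghe. Bayesian inference for linear dynamic models with Dirichlet process mixtures. *IEEE Trans. Signal Process.*, 2008.

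[14] E. Gassiat, S. Le Corff, L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 2020.

[15] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inform. Theory*, 1994.

[16] Y. Han, T. Jiang, Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024.

[17] S. Ghosal, A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.

[18] W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

[19] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[20] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

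[21] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

[22] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.

[23] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[24] T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[25] T. Weissman. The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inform. Theory*, 2010.

[26] C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 2006.

[27] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

# Appendix

- Appendix A collects properties of the linear system.
- Appendix B gives background on Gaussian smoothing.
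- Appendix C proves Theorems 1 and 2.
- Appendix D proves Theorem 3.
- Appendix E proves Proposition 1.

**Notation.** The constant $c$ may change between occurrences and never depends on $N,\delta,\gamma$. In Lemmas 2, 5, 6 and 7, it depends only on $n,m,\beta,M$. For measures, $\|\cdot\|_1$ is the total mass of the absolute value. We write $\|x\|_W^2=x^{\mathsf T}Wx$ and $\epsilon=\delta/(120N)$. We set $x_j=v_j=w_{j-1}=0$ for $j\le0$, so that (1) holds at all integer times.

## A Linear Stochastic System

By the Schur form and $\rho(A)\le1$,
$$
\|A^j\|\le c(1+j)^{n-1}, \tag{5}
$$
where $c$ depends only on $n$ and $\|A\|$.

### A.1 Growth of the Gramian

**Lemma 1.** *We have $\det(I+W_\ell)\le c\,\ell^D$. Suppose also that all eigenvalues of $A$ have modulus one, and put*
$$
W_\ell^-=\sum_{j=1}^{\ell}(CA^{-j})^{\mathsf T}R^{-1}CA^{-j}.
$$
*Then, for large $\ell$,*
$$
W_\ell\succeq\ell I/c,\qquad W_\ell^-\succeq W_\ell/c,\qquad \det W_\ell\ge\ell^D/c .
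$$

*Proof.* Take Jordan chains $e_{i,0},\ldots,e_{i,\kappa_i-1}$ with eigenvectors $e_{i,0}$ and eigenvalues $\omega_i$ of modulus one. For $|k|\le\ell$,
$$
\ell^{-j}CA^ke_{i,j}=\omega_i^{k-j}\frac{(k/\ell)^j}{j!}\,Ce_{i,0}+O(1/\ell).
$$
The diagonal entry of $I+W_\ell$ at $e_{i,j}$ is thus $O(\ell^{2j+1})$. The diagonal entries at stable basis vectors are bounded. Hadamard's inequality and $\sum_{j<\kappa}(2j+1)=\kappa^2$ give the first claim.

For the other claims, use the basis $\ell^{-j-1/2}e_{i,j}$. Entries of $W_\ell$ between distinct eigenvalues tend to zero, by summation by parts. The block of an eigenvalue $\omega$ tends to the Gram matrix in $L^2[0,1]$ of the functions
$$
t\mapsto\omega^{-j}t^jR^{-1/2}Ce_{i,0}/j!\qquad(\omega_i=\omega).
$$
These are linearly independent, since detectability makes $C$ injective on that eigenspace. The same argument applies to $W_\ell^-$ on $[-1,0]$. Both matrices therefore have positive definite limits in this basis, which proves the claims. ∎

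### A.2 Accuracy of the Anchor

Let $E$ be the largest norm among $w_0,\ldots,w_{N-1},v_1,\ldots,v_N$. The use of the characteristic polynomial below follows [4, 5].

**Lemma 2.** *For all $k\le N$, we have $\|y_k-z_k\|\le c(r+E)^2/r$.*

*Proof.* Let $\chi$ be the coefficient sequence of $\det(I-zA)$. Then $\chi_0=1$ and $\|\chi\|_1\le2^n$. By Cayley–Hamilton, $\|(\chi*y)_j\|\le cE$ for $j\le N$.

The first $k$ coefficients of $\chi$ are feasible in (4), so the minimum is at most $c(r+E)$. For the minimizer $\phi$, put $u=\phi*y$, so that $u_k=y_k-z_k$. The identity $\chi*u=\phi*(\chi*y)$ at time $k$ gives
$$
\|u_k\|\le2^n\max_{j<k}\|u_j\|+c\|\phi\|_1E\le c(r+E)+c(r+E)E/r. \qquad\blacksquare
$$

## B Background on Gaussian Smoothing

Let $\varphi$ be the standard Gaussian density, in any dimension. Completing the square gives
$$
\int\frac{\varphi(y-a)\varphi(y-a')}{\varphi(y)}\,dy=e^{a^{\mathsf T}a'}. \tag{6}
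$$

We use Tchakaloff's theorem [26] in the following form. A probability measure on a bounded Borel set in $\mathbb R^n$ shares all moments of degree at most $K$ with some probability measure on at most $\binom{K+n}{n}$ points of that set.

**Lemma 3** (cf. [19])**.** *If two probability measures $\alpha,\alpha'$ on the unit ball share all moments of degree at most $K$, then*
$$
\|(\alpha-\alpha')*\varphi\|_1^2\le 8/(K+1)! .
$$

*Proof.* Put $\Delta=\alpha-\alpha'$. By Cauchy–Schwarz and (6), the left side is at most $\iint e^{a^{\mathsf T}a'}\Delta(da)\Delta(da')$. Expand the exponential. The terms of degree at most $K$ vanish, and the rest sum to at most $4\sum_{j>K}1/j!$. ∎

**Lemma 4.** *Let $X$ be centered, and let $v\sim\mathcal N(0,I)$ be independent of $X$. The mutual information satisfies*
$$
\tfrac12\mathbb E\|X\|^2-\tfrac32\mathbb E\|X\|^4\le I(X;X+v)\le\tfrac12\mathbb E\|X\|^2 .
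$$

*Proof.* We have $I(X;X+v)=\frac12\mathbb E\|X\|^2-\mathrm{KL}(P_{X+v}\|\varphi)$. This gives the upper bound.

Let $\pi=\mathbb P(\|X\|\le1)$, and let $U,U'$ be independent copies of $X$ conditioned on that event. The terms containing $U$ are absent if $\pi=0$. Convexity of KL, the bound $\mathrm{KL}\le\chi^2$ and (6) give
$$
\mathrm{KL}(P_{X+v}\|\varphi)\le\pi\big(\mathbb Ee^{U^{\mathsf T}U'}-1\big)+\tfrac12\mathbb E\big[\|X\|^21_{\|X\|>1}\big].
$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, the first term is at most $\pi\|\mathbb EU\|+\pi\mathbb E\|U\|^4$. Centering gives
$$
\pi\|\mathbb EU\|=\big\|\mathbb E[X1_{\|X\|>1}]\big\|\le\mathbb E\big[\|X\|^41_{\|X\|>1}\big].
$$
The total is at most $\frac32\mathbb E\|X\|^4$. ∎

## C Proof of Theorems 1 and 2

### C.1 General Analysis

Let $p$ be the true density of $y_{1:N}$, and let $p_k=p(\cdot\mid y_{<k})$.

**Lemma 5.** *If $\gamma\ge\gamma_0$, then with probability at least $1-4\delta/5$,*
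$$
\mathcal R_N\le8B^2\log\frac{p(y_{1:N})}{q(y_{1:N})}+cB^2\lambda .
$$

*Proof.* Put
$$
\bar y_k=\operatorname{clip}_k(y_k),\qquad \check y_k=\mathbb E[\bar y_k\mid y_{<k}],\qquad d_k=\check y_k-\tilde y_k .
$$
Each of the following four conclusions fails with probability at most $\delta/5$.

(i) Let $\mathcal E=\{E\le c_1r\}$. By the tail assumptions, $\mathbb P(\mathcal E^c)\le e^{-c_2\lambda}$, where $c_2$ can be made as large as needed by increasing $c_1$. Also $\mathbb EE^8\le cr^8$. By Lemma 2, there is a $\gamma_0$ such that $\bar y_k=y_k$ for all $k$ on $\mathcal E$.

(ii) By Lemma 2 and Cauchy–Schwarz,
$$
\mathbb E\sum_k\|\check y_k-\hat y_k\|\le\sum_k\mathbb E\big[\|y_k-z_k\|1_{\mathcal E^c}\big]\le cNr\,e^{-c_2\lambda/2}\le\delta/5 .
$$
Markov's inequality gives $\sum_k\|\check y_k-\hat y_k\|\le1$.

(iii) Let $h_k^2=\int(\sqrt{p_k}-\sqrt{q_k})^2$. The conditional mean of $\sqrt{q_k(y_k)/p_k(y_k)}$ is $1-h_k^2/2$. Hence $\sqrt{q/p}\,\exp(\sum_kh_k^2/2)$ has mean at most one. Markov's inequality gives
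$$
\sum_kh_k^2\le\log(p/q)+2\log(5/\delta).
$$

(iv) Given the past, $X_k=2(\bar y_k-\check y_k)^{\mathsf T}d_k$ is centered and has range at most $4B\|d_k\|$. By Hoeffding's lemma, $\exp\big(\sum_k(X_k-\|d_k\|^2)/(2B^2)\big)$ has mean at most one. Markov's inequality gives
$$
\sum_kX_k\le\sum_k\|d_k\|^2+2B^2\log(5/\delta).
$$

Under (i) and (ii), replacing $\hat y_k$ by $\check y_k$ lowers the regret by at most $4B$. Thus
$$
\mathcal R_N\le\sum_k\big(\|d_k\|^2+X_k\big)+4B .
$$
Finally, $\|d_k\|\le B\|p_k-q_k\|_1\le2Bh_k$. Now apply (iii) and (iv). ∎

### C.2 The Cost of Restarts

Let $f_\nu(\cdot\mid x)$ be the density of $y_{1:\tau}$ under (1), with noise law $\nu$ and initial state $x$. The initial state only translates this density. Hence $\|f_\mu-f_\nu\|_1$ does not depend on $x$.

**Lemma 6.** *Let $\nu$ be a Gaussian mixture with $J\le e^{c\lambda}$ components, whose means and covariance factors have norm at most $cr$. Suppose that $\|f_\mu-f_\nu\|_1\le4\tau\epsilon$. Then, with probability at least $1-\delta/5$,*
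$$
\log(p/q)\le c\lambda\,(J+N/\tau).
$$

*Proof.* **Rounding.** By (5), we can choose $\sigma=e^{c\lambda}$ with two properties.

- Under $\mu$, we have $\mathbb P(\|x_t\|>\sigma)\le\epsilon$ for each $t\le N$.
- Consider a block driven by $\nu$ from $\|x\|\le\sigma$. With probability at least $1-\epsilon/8$, its states, and the standard Gaussian vectors generating its disturbances, have norm at most $\sigma^2$.

Round $(A,C,R,\nu)$ to a candidate of type $(n,J,L)$ with period $\tau$. Let $g$ be its block density, and let $[x]$ be a grid point nearest to $x$.

Couple the system driven by $\nu$ from $x$ with the candidate started at $[x]$. Use the same Gaussian vectors. The component labels can be made to agree, except with probability $NJ2^{-L}$.

On the good events, the state difference satisfies
$$
e_{k+1}=Ae_k+O(\sigma^22^{-L})
$$
as long as $\|e_k\|\le1$. For large enough $L$, induction and (5) give $\|e_k\|\le cN^n\sigma^22^{-L}$, and the boundary of the grid is never reached.

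Given the states, both output laws are Gaussian. Their $L^1$ distance is at most $cN^{n+1}\sigma^22^{-L}$. Therefore some $L\le c\lambda$ gives
$$
\|f_\mu(\cdot\mid x)-g(\cdot\mid[x])\|_1\le5\tau\epsilon\qquad(\|x\|\le\sigma). \tag{7}
$$
This candidate has prior mass at least $e^{-c\lambda J}$.

**One block.** Consider the block that follows time $t$. Let $P_t$ be the true posterior of $x_t$ given $y_{\le t}$. The true conditional density of the block is $\bar f=\int f_\mu(\cdot\mid x)P_t(dx)$. Put
$$
\bar g=\int_{\|x\|\le\sigma}g(\cdot\mid[x])\,P_t(dx).
$$
The restart is uniform on at most $e^{c\lambda}$ points, so $\bar g\le e^{c\lambda}g$. By (7), $\mathbb E\|\bar f-\bar g\|_1\le6\tau\epsilon$.

The set $\{\bar f>2\bar g\}$ has $\bar f$-probability at most $2\|\bar f-\bar g\|_1$. Hence the observed block satisfies $\bar f\le2e^{c\lambda}g$, except with probability $12\tau\epsilon$. A shorter final block is handled by taking marginals.

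There are at most $2N/\tau$ blocks, so the total failure probability is at most $24N\epsilon=\delta/5$. Multiply over the blocks and include the prior mass. ∎

### C.3 Compressing the Noise Law

Stack one block started at zero as
$$
y_{1:\tau}=V+\sum_{t\ge0}H_tw_t .
$$
Here $V$ stacks the measurement noise. The $k$-th block of $H_t$ is $CA^{k-t-1}$ for $t<k\le\tau$, and zero otherwise. Define
$$
F_t=V+\sum_{u>t}H_uw_u,\qquad w_u\sim\mu .
$$

**Lemma 7.** *Let $\Omega\succeq0$. Suppose that, for each $t<\tau$, the law of $F_t$ is within $\epsilon$ in $L^1$ of a mixture of Gaussian laws whose covariances $\Gamma\succ0$ satisfy*
$$
H_t^{\mathsf T}\Gamma^{-1}H_t\preceq\Omega .
$$
*Then there is a law $\nu$ with at most $c(r\lambda)^n\sqrt{\det(I+\Omega)}$ atoms, all of norm at most $cr$, such that $\|f_\mu-f_\nu\|_1\le4\tau\epsilon$.*

*Proof.* Let $\mu_0$ be $\mu$ conditioned on a ball of radius $cr$, chosen so that $\|\mu-\mu_0\|_1\le\epsilon$. Cut the ball along the eigenvectors of $\Omega$ into cells of $\|\cdot\|_\Omega$-diameter at most one. At most $cr^n\sqrt{\det(I+\Omega)}$ cells are needed.

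Choose $K\le c\lambda$ with $8/(K+1)!\le\epsilon^2$. In each cell, apply Tchakaloff's theorem to match the mass and the moments of $\mu_0$ up to degree $K$. This uses at most $c\lambda^n$ atoms per cell and defines $\nu$.

Replace the laws of $w_0,w_1,\ldots,w_{\tau-1}$ by $\nu$, *in this order*. When $w_t$ is replaced, all later disturbances still have law $\mu$. The earlier ones add an independent vector, which cannot increase the $L^1$ distance. It suffices to compare the two laws of $H_tw_t+F_t$.

Replacing $\mu$ by $\mu_0$ for $w_t$ costs $\epsilon$. Replacing $F_t$ by the Gaussian mixture in both laws costs $2\epsilon$. Now fix a Gaussian component, a cell, and a point $w^\circ$ of that cell. The affine map
$$
w\mapsto\Gamma^{-1/2}H_t(w-w^\circ)
$$
sends the cell into the unit ball and preserves the agreement of moments. Lemma 3 bounds the remaining distance by $\epsilon$. Averaging over cells and components, each replacement costs at most $4\epsilon$. ∎

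### C.4 Smoothing by Later Disturbances

**Lemma 8.** *If $\mu$ is spread out, the hypothesis of Lemma 7 holds with $\tau=N$ and $\Omega=c\lambda^{4n^2}I$.*

*Proof.* If $\mathcal X=\{0\}$, condition on the disturbances and take $\Gamma=I\otimes R$. Then $H_t^{\mathsf T}\Gamma^{-1}H_t\preceq W_N\preceq cI$.

Otherwise, take $j$ from Definition 1 and fix $t$. Divide the next $2j\ell$ times into $\ell$ consecutive groups of length $2j$, with $\ell$ chosen below. Groups may extend beyond the horizon.

**Separating the persistent response.** Group $i$ ends at $t_i=t+2ji$. Let $\mathbf w_i$ stack its disturbances, and put
$$
\zeta_i=\Pi\sum_{u\in\text{group }i}A^{t_i-u}w_u .
$$
Write its contribution to $F_t$ as $H_{t_i}\zeta_i+T_i\mathbf w_i$. The blocks of $T_i$ vanish before the group and are bounded during it. They decay exponentially after it, since only stable modes remain. Hence $\sum_iT_iT_i^{\mathsf T}\preceq cI$, uniformly in $t,\ell,N$.

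For a small constant $\sigma_0>0$, we may therefore write, in distribution,
$$
V=V'+\sum_iT_i\xi_i .
$$
Here the $\xi_i\sim\mathcal N(0,\sigma_0^2I)$ and the Gaussian vector $V'$ are independent, with $\operatorname{Cov}V'\succeq\frac12I\otimes R$. Thus, in distribution,
$$
F_t=V'+\sum_{i\le\ell}\big[H_{t_i}\zeta_i+T_i(\mathbf w_i+\xi_i)\big]+\sum_{u>t_\ell}H_uw_u . \tag{8}
$$

**A continuous component.** The pairs $(\zeta_i,\mathbf w_i+\xi_i)$ are i.i.d., and their law does not depend on $N$. We show that this law dominates a nonzero continuous density.

Write $\zeta_i=A^ju+u'$, where $u,u'$ come from the two halves of the group. They are independent copies of $\Pi x_j$. Their law dominates a bounded, nonzero density $f$ on $\mathcal X$.

Let $\psi(a,u)$ be the conditional density at $a$, given $u$, of the corresponding half of $\mathbf w_i+\xi_i$. It is a Gaussian mixture density. It is therefore bounded and Lipschitz in $a$, uniformly in $u$. The law of the pair dominates the density
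$$
(\zeta,a,a')\mapsto\int_{\mathcal X}f(u)\psi(a,u)\,f(\zeta-A^ju)\psi(a',\zeta-A^ju)\,du .
$$
This function has positive integral. It is continuous in $\zeta$, because $A^j$ is invertible on $\mathcal X$ and translations are continuous in $L^1$. It is Lipschitz in $(a,a')$, uniformly in $\zeta$. So it is bounded below by a positive constant on a product of two balls.

**Splitting.** Let $\alpha$ be the Gaussian law on $\mathcal X$ with covariance $I/(c_3\lambda)$, centered at the center of the first ball. Let $\alpha_0$ be $\alpha$ conditioned on that ball. Choose $c_3$ so that $\|\alpha-\alpha_0\|_1\le\epsilon/2$.

The density of $\alpha_0$ is at most $c\lambda^{n/2}$. We can therefore mark the groups independently, each with probability at least $\lambda^{-n/2}/c$, with the following property. Given a mark, $\zeta_i$ has law $\alpha_0$ and is independent of $\mathbf w_i+\xi_i$.

Take $\ell=\lceil c\lambda^{1+n/2}\rceil$, so that some group is marked except with probability $\epsilon/4$. Let $i$ be the first marked group. Condition on the marks and on all variables in (8) except $V'$ and $\zeta_i$, and replace $\alpha_0$ by $\alpha$. This shows that $F_t$ is within $\epsilon$ of a Gaussian mixture with covariances
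$$
\Gamma=\operatorname{Cov}(V'+H_{t_i}\zeta),\qquad \zeta\sim\alpha,\quad i\le\ell .
$$

For $d\in\mathbb R^n$, write
$$
H_td=H_{t_i}\Pi A^{t_i-t}d+e .
$$
By (5), $\|\Pi A^{t_i-t}d\|\le c\ell^{n-1}\|d\|$. The remainder has $O(\ell)$ blocks of that size, followed by exponential decay. Thus $\|e\|^2\le c\ell^{2n-1}\|d\|^2$.

If $\Gamma=GG^{\mathsf T}$, then $h^{\mathsf T}\Gamma^{-1}h=\min\{\|\xi\|^2:G\xi=h\}$. Applying this to the decomposition above gives
$$
\|\Gamma^{-1/2}H_td\|^2\le c\big(\lambda\ell^{2n-2}+\ell^{2n-1}\big)\|d\|^2\le c\lambda^{4n^2}\|d\|^2. \qquad\blacksquare
$$

### C.5 Bounds for the Whole Regret

Whenever Lemma 6 applies, it combines with Lemma 5 to give
$$
\mathcal R_N\le c\,\gamma^2\lambda^{2\beta+1}(J+N/\tau) \tag{9}
$$
with probability at least $1-\delta$.

*Theorem 1.* Take $\tau=N$. Lemmas 7 and 8 give $J\le c\lambda^{(\beta+1)n+2n^3}$. Insert this into (9). For a finite Gaussian mixture, take $\nu=\mu$ instead.

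*Theorem 2.* Given the disturbances, $F_t$ is Gaussian with covariance $I\otimes R$. Lemma 7 thus applies for every $\tau$, with $\Omega=W_\tau$. Insert the resulting $J$ into (9), for the minimizing $\tau$. Lemma 1 and the choice $\tau=\lceil N^{2/(D+2)}\rceil$ give the stated rate.

*Expectations.* By Lemma 2, the upper bound $\sum_k\|y_k-\tilde y_k\|^2$ on the regret has $L^2$ norm at most $cNB^2$. With $\delta=N^{-2}$, the failure event contributes at most $cB^2$ to the expectation. ∎

## D Proof of Theorem 3

Multiplying the outputs by $R^{-1/2}$ changes (2) by at most a constant factor, so assume $R=I$. We use only laws supported on $\mathcal X$. We may therefore restrict the system to $\mathcal X$ and call its dimension $n$. All parts of Lemma 1 then apply. Throughout this appendix, $N$ is large.

### D.1 A Random Noise Law

Set
$$
\lambda=\log N,\qquad h=\lceil\lambda^5\rceil,\qquad \eta=h^{-n-1},\qquad \ell=\lceil\lambda^3/\eta^2\rceil,
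$$
$$
\tau=\lceil N^{2/(D+2)}\lambda^{c_4}\rceil,\qquad J=\lfloor N/(20\tau)\rfloor .
$$
Take a Euclidean ball of radius $\eta$ whose center has norm $2\eta$. Let $\mathcal A$ be a maximal subset of it that is $\lambda^2$-separated in $\|\cdot\|_{W_\tau}$. Comparing volumes and using Lemma 1,
$$
|\mathcal A|\ge(\eta/\lambda^2)^n\sqrt{\det W_\tau}\ge200\,\ell J, \tag{10}
$$
provided that the constant $c_4$ is large enough.

Draw $a=(a_1,\ldots,a_J)$ independently and uniformly from $\mathcal A$, and let
$$
\mu_a=\Big(1-\frac JN\Big)\delta_0+\frac1{2N}\sum_{i=1}^J(\delta_{a_i}+\delta_{-a_i}).
$$
This law is symmetric and supported in the ball of radius $3\eta$. It belongs to $\mathcal P$ for large $N$. Generate the disturbances by drawing labels and signs independently of $a$. We call a nonzero disturbance a *jump*. From now on, expectations also average over $a$.

### D.2 From Information to Regret

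Put $X_k=Cx_k$. Then $\hat y_k=\mathbb E[X_k\mid y_{<k},a]$. Let $m_k=\mathbb E[X_k\mid y_{<k}]$. Since $v_k$ is independent of $(X_k,a,y_{<k})$, Lemma 4 gives
$$
\begin{aligned}
I(a;y_k\mid y_{<k})&=I(X_k;y_k\mid y_{<k})-I(X_k;y_k\mid y_{<k},a)\\
&\le\tfrac12\mathbb E\|X_k-m_k\|^2-\tfrac12\mathbb E\|X_k-\hat y_k\|^2+\tfrac32\mathbb E\|X_k-\hat y_k\|^4\\
&=\tfrac12\mathbb E\|m_k-\hat y_k\|^2+\tfrac32\mathbb E\|X_k-\hat y_k\|^4 .
\end{aligned}
$$
As $m_k=\mathbb E[\hat y_k\mid y_{<k}]$, no online predictor is closer to $\hat y_k$ in mean square. Summing and using (2),
$$
\mathbb E\mathcal R_N\ge2I(a;y_{1:N})-3\sum_{k=1}^N\mathbb E\|X_k-\hat y_k\|^4. \tag{11}
$$

### D.3 The Outputs Reveal the Jumps

**Lemma 9.** $I(a;y_{1:N})\ge J\log2$.

*Proof.* For $j\in\{\ell,\tau\}$ and $\tau\le t\le N-\tau$, define
$$
\hat w_t^{(j)}=W_j^{-1}\sum_{i=0}^{j-1}(CA^i)^{\mathsf T}y_{t+1+i}-(W_j^-)^{-1}\sum_{i=1}^{j}(CA^{-i})^{\mathsf T}y_{t+1-i}.
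$$
Suppose that no time other than $t$, within distance $j$ of $t$, carries a jump. The two terms are then least-squares estimates of $x_{t+1}$ and $Ax_t$. Their difference is $w_t$ plus a linear function of the measurement noise.

By Lemma 1, this linear function has covariance $W_j^{-1}+(W_j^-)^{-1}\preceq cW_j^{-1}$. With probability $1-o(1)$, its $\|\cdot\|_{W_j}$-norm is at most $\lambda$, for all $t$ and both $j$. For $j=\ell$, its Euclidean norm is then at most $c\lambda/\sqrt\ell<\eta/2$. Also, with probability $1-o(1)$ there are at most $2J$ jumps. Call the intersection of these events *good*.

Build a list $\mathcal S\subseteq\mathcal A$ from the outputs as follows. Flag each $t$ with $\|\hat w_t^{(\ell)}\|\ge\eta/2$. For each flagged $t$, add a point of $\mathcal A$ nearest to $\hat w_t^{(\tau)}$ and one nearest to $-\hat w_t^{(\tau)}$, in $\|\cdot\|_{W_\tau}$. Empty the list if it has more than $12\ell J$ points.

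On the good event, every flag is within distance $\ell$ of a jump, so the list is not emptied. Call a jump *isolated* if no other jump is within distance $\tau$. Each isolated jump in $[\tau,N-\tau]$ is flagged. By the separation of $\mathcal A$, its atom enters the list.

Label $i$ occurs in $[\tau,N-\tau]$ with probability $1-e^{-1}-o(1)$. Its expected number of non-isolated occurrences is at most $2\tau J/N\le1/10$. Hence $\mathbb P(a_i\in\mathcal S)\ge1/2$.

If $a_i$ were independent of the outputs, (10) would make this probability at most $1/16$. Data processing for this event gives
$$
I(a_i;y_{1:N})\ge\tfrac12\log16-\log2=\log2 .
$$
The $a_i$ are independent, so $I(a;y_{1:N})\ge\sum_iI(a_i;y_{1:N})$. ∎

### D.4 The Fourth Moments Are Negligible

**Lemma 10.** $\sum_{k\le N}\mathbb E\|X_k-\hat y_k\|^4=o(J)$.

*Proof.* For any function $Z_k$ of $y_{<k}$, conditional Jensen's inequality gives
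$$
\mathbb E\|X_k-\hat y_k\|^4\le16\,\mathbb E\|X_k-Z_k\|^4 .
$$
It suffices to construct one good predictor.

Cayley–Hamilton for $A^j$ gives $A^{nj}=\sum_{i=1}^nc_{ij}A^{(n-i)j}$ with $|c_{ij}|\le2^n$. For $h\le g\le N$, put
$$
Z_k^{(g)}=\frac1g\sum_{j=1}^g\sum_{i=1}^nc_{ij}\,y_{k-ij}.
$$
Each observation appears at most $n$ times. The measurement-noise part therefore has covariance at most $cI/g$. Except with probability $cN^2e^{-\lambda^2/c}$, its norm is at most $\lambda/(2\sqrt g)$ for all $k$ and $g$. Work on this event.

Let $u_k$ be the number of consecutive zeros at the start of $w_{k-1},w_{k-2},\ldots,w_0$. If $ng\le u_k$, the signal part of $Z_k^{(g)}$ equals $X_k$. For $g=h$, the signal part always differs from $X_k$ by a combination of the last $nh$ disturbances. By (5), that difference is at most $c\eta h^n=c/h$.

Consequently, $X_k$ lies in the ball with center $Z_k^{(g)}$ and radius $\lambda/\sqrt g$ whenever
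$$
h\le g\le g_k:=\max\{h,\lfloor u_k/n\rfloor\}.
$$
Following [27], intersect these balls for $g=h,h+1,\ldots,N$ for as long as the intersection is nonempty. Let $Z_k$ be the point of least norm in the last nonempty intersection. Then $\|X_k-Z_k\|\le2\lambda/\sqrt{g_k}$.

Between two successive jumps, $\sum_kg_k^{-2}\le c/h$. The expected number of jumps is $J$. Off the event above, $Z_k$ still lies in the first ball, so its error has bounded eighth moment. Thus
$$
\sum_k\mathbb E\|X_k-Z_k\|^4\le c\lambda^4(J+1)/h+o(1)=o(J). \qquad\blacksquare
$$

By (11) and Lemmas 9 and 10, the regret averaged over $a$ is at least $(2\log2-o(1))J\ge J$. Some $\mu_a$ attains at least this average. Since $J\ge N^{D/(D+2)}/\log^cN$, Theorem 3 follows. ∎

## E Proof of Proposition 1

**(a)** Choose points $c_1,\ldots,c_J$ of norm at most $\frac b4\log N$. Require that they and the origin be $c_5\sqrt{\log N}$-separated, with $c_5$ large. A volume bound allows $J\asymp\log^{n/2}N$.

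Let $a_i=c_i+\varepsilon_ie_1$, where the $\varepsilon_i$ are independent fair signs and $e_1$ is the first coordinate vector. Put
$$
\mu=\Big(1-\frac JN\Big)\delta_0+\frac1N\sum_{i=1}^J\delta_{a_i}.
$$
This law belongs to $\mathcal P$ for large $N$.

We have $y_k-x_{k-1}/2=w_{k-1}+v_k$. A filter that knows $\mu$ can therefore recover all states by successive nearest-point decoding, with probability at least $1-N^{-3}$. True and decoded states are $O(\log N)$, and $\|\mathbb E_\mu w\|\le cJ\log N/N$. The conditional mean is at least as accurate as this decoder, so
$$
\sum_{k<N}\mathbb E\|\hat y_{k+1}-x_k/2\|^2=o(1).
$$

Suppose that $w_{k-1}$ is the first occurrence of label $i$. Reveal all labels and all other signs to the learner. Its only information about $\varepsilon_i$ at time $k$ is then one $\mathcal N(\varepsilon_i,1)$ observation. So its conditional mean square error for $x_k/2$ is at least a positive constant.

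The expected number of first occurrences is at least $J/2$. By (2), the average regret is $\Omega(J)$.

**(b)** Let $\xi_k$ be uniform on $\{i/N^2:0\le i<N^2\}$. Let $f$ assign independent fair bits to these points, and take $w_k=(\xi_k,f(\xi_k))$.

The fractional part of $y_k$ is $\xi_{k-1}$, so
$$
\hat y_{k+1}=\mathbb E\xi_0+f(\xi_{k-1}).
$$
By time $k$, the learner has seen $f$ only at $\xi_0,\ldots,\xi_{k-2}$. With probability at least $1-1/N$, the point $\xi_{k-1}$ is new, and its bit has conditional variance $1/4$. By (2), the average regret is at least $(N-1)(1-1/N)/4\ge(N-2)/4$. ∎
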